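\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\cconv}{\overline{conv}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
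\newtheorem{remark}[theorem]{Remark}

\title{Convergence Rates for Template-Based Image Reconstruction\\ from Finitely Many Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template-based methods reconstruct an image from few measurements by deforming a known one.
Neumayer and Topalovic added a source term with total variation penalty to allow for topology changes, and showed that the minimizers converge weakly along subsequences as the noise vanishes.
In this paper, we prove convergence in norm with rates for finitely many measurements with real analytic kernels.
For every square-integrable template and all data, velocity and source approach the set of minimal solutions at a H\"older rate.
Outside a closed null set of data the rate is linear, which is optimal.
The dependence on the data obeys the same estimates.
No source condition, smallness of the deformation, uniqueness or non-degeneracy is assumed, and the results hold in dimensions two to seven.
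Examples show that convergence can be arbitrarily slow for smooth kernels, and also for infinitely many analytic ones.
\end{abstract}

\section{Introduction}\label{sec:intro}
In sparse computed tomography (CT) and undersampled MRI, the data are far from determining the image.
An earlier image of the same object can supply much of what is missing.
Indirect image matching uses such a template by searching for a deformation of it that explains the data.
The resulting problems are non-convex, and their minimizers need not be unique.
Here, we ask how far these minimizers can move when the data are perturbed.

\paragraph{Indirect image matching}
Let $\Omega=(0,1)^d$, let $V$ be a Hilbert space of vector fields on $\Omega$, and set $\mathcal V\coloneqq L^2([0,1],V)$.
A velocity $v\in\mathcal V$ generates a flow $\varphi^v$ through
\begin{equation}\label{eq:flow}
\partial_t\varphi^v_t=v_t\circ\varphi^v_t,\qquad \varphi^v_0=\Id .
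\end{equation}
Chen and \"Oktem \cite{CO18} reconstruct the image as a deformation $T\circ(\varphi_1^v)^{-1}$ of a template $T$, see also \cite{LNOS20}.
Changes of intensity are admitted in \cite{GCO20,NPS19}.
Neumayer and Topalovic \cite{NT24} use the ansatz $R_{v,z}\coloneqq T\circ(\varphi_1^v)^{-1}+z$, in which the source $z$ accounts for structures that appear or disappear.
Given a forward operator $K$ and data $g$, their concrete model consists in minimizing
\begin{equation}\label{eq:model}
J_{\lambda,g}(v,z)\coloneqq\tfrac12|KR_{v,z}-g|^2+\lambda_1\mathcal E(v)+\lambda_2\TV(z),\qquad \mathcal E(v)\coloneqq\tfrac12\|v\|_{\mathcal V}^2,
\end{equation}
where $\lambda=(\lambda_1,\lambda_2)\in(0,\infty)^2$.
In an abstract framework, they establish existence, stability and convergence for vanishing noise \cite[Thms.~3.2--3.4]{NT24}.
The last result assumes that $\lambda\to0$, $\lambda_2/\lambda_1\to c>0$ and, in terms of the norm $\delta$ of the noise, $\delta^2/\lambda_1\to0$.
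It yields a subsequence of minimizers that converges weakly to a solution of $KR_{v,z}=g$.
The corresponding theorems in \cite{CO18,LNOS20,NPS19} are of the same qualitative type.

Quantitative results are known for related models under conditions on the unknown.
For registration with polyconvex regularizers, rates in a generalized Bregman distance follow from a source condition \cite{KS17}.
For total variation (TV) regularization without a template, there are Bregman rates under source conditions \cite{BO04}, and norm rates for finitely smoothing operators \cite{MH22}.
Closest to our situation are the results for piecewise constant images in the plane.
Holler and Wirth \cite{HW22} obtain H\"older rates in $L^1$ for the anisotropic TV and images with well-separated horizontal and vertical edges.
De Castro, Duval and Petit \cite{DDP24} prove stable recovery of the shapes under a non-degenerate source condition.
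We know of no earlier rate for \eqref{eq:model}, and of no rate for the isotropic TV in the continuum that holds for all data from finitely many measurements.

\paragraph{Considered setting}
Unless stated otherwise, we make the following assumptions.
\begin{enumerate}
\item It holds $2\le d\le7$ and $V=H^m_0(\Omega,\R^d)$ for an integer $m>d/2+1$. The norm is $\|a\|_V=\|Ba\|_{L^2}$, where $B$ is a differential operator of order $m$ with constant coefficients, and it is equivalent to the $H^m$ norm.
\item The template $T\in L^2(\Omega)$ is arbitrary.
\item It holds $Kf=(\int_\Omega fk_j\dx x)_{j=1}^M\in\R^M$, where $k_1,\dots,k_M$ are linearly independent and real analytic near $\overline\Omega$, and $K1\ne0$.
\end{enumerate}
For $d=2$ and $m=3$, this is the specific setting of \cite[Sec.~3]{NT24} with finitely many analytic measurements.
Assumption~3 covers Fourier samples, sampled Gaussian blur, and CT with finitely many angles and detector cells if the beam profile is Gaussian or band-limited.
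It does not cover sharp line or strip integrals.
Linear independence can always be achieved by projecting the data onto the range of $K$.

For $c>0$, the set of \emph{minimal solutions} is
\begin{equation}\label{eq:S}
S(g,c)\coloneqq\argmin\bigl\{\mathcal E(v)+c\TV(z):(v,z)\in\mathcal V\times\BV(\Omega),\ KR_{v,z}=g\bigr\}.
\end{equation}
We measure the distance of $(v,z)$ to a set $S$ of pairs by
\[
\err(v,z;S)\coloneqq\inf_{(v^*,z^*)\in S}\Bigl(\sup_{t\in[0,1]}\|v_t-v_t^*\|_V+\|z-z^*\|_{L^1}+\|z-z^*\|_{L^2}^2\Bigr).
\]

\paragraph{Contributions}
Our main result is Theorem~\ref{thm:noise}.
For every $g\in\R^M$ and $c>0$, there is $\theta>0$ such that all minimizers $(v,z)$ of $J_{\lambda,g^\delta}$ with $|g^\delta-g|\le\delta$ satisfy
\begin{equation}\label{eq:main}
\err\bigl(v,z;S(g,c)\bigr)\le C\bigl(\delta+\lambda_2+|\lambda_2/\lambda_1-c|\bigr)^\theta
\end{equation}
as soon as the bracket is small.
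Outside a closed set of codimension at least one, we can take $\theta=1$.
Thus, the weak convergence of a subsequence in \cite{NT24} becomes an error bound in norm for all minimizers, and the condition $\delta^2/\lambda_1\to0$ disappears.
Theorem~\ref{thm:stab} strengthens the stability theorem of \cite{NT24} in the same way.
Both results include volumetric images, for which the TV model is not analyzed in \cite{NT24}.
We also show that the linear rate cannot be improved, that no $\theta>0$ works for all kernels, and that no rate at all holds in the generality of \cite{NT24}.

Although the data are finite-dimensional, the unknowns are not, and neither the template nor the TV is smooth.
We prove that the minimal solutions nevertheless come from a compact subanalytic family, up to convex combinations of the sources.
The source term is essential for this, since it bounds the Lagrange multipliers of the deformation.

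Several ideas are taken from elsewhere.
The reduction of analytic variational problems to finite dimensions goes back to Tamm \cite{Tam81} and Simon \cite{Sim83}, and is applied to isoperimetric sets in \cite{CES23}.
For the velocities, we use the Lagrangian form of the metric \cite{EM70} and geodesic shooting \cite{MTY06}; related Fredholm properties appear in \cite{MP10}.
For the sources, we use the representer principle of \cite{BCD19,BC20} and the prescribed curvature problem for level sets \cite{CDPP17}.
Generic Lipschitz behavior of tame set-valued maps is known in finite dimensions \cite{Iof07,DP11}.
The convex combinations force us to prove a nested version of it.

\paragraph{Outline}
Section~\ref{sec:prelim} collects the results that we quote.
The reduction to finite dimensions is carried out in Section~\ref{sec:reduction}.
In Section~\ref{sec:proper}, we deduce existence, stability and convergence rates.
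Examples on their sharpness are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes the paper.

\section{Preliminaries}\label{sec:prelim}
Throughout, analytic means real analytic, and $C$ denotes constants that may change from line to line.

\paragraph{Diffeomorphisms}
Since $m-1>d/2$, the space $H^{m-1}(\Omega)$ is a Banach algebra, and its elements are multipliers of $H^k(\Omega)$ for $0\le k\le m-1$.
As $m\ge3$, it embeds compactly into the Banach algebra $\A\coloneqq H^1(\Omega)\cap C(\overline\Omega)$.
We identify $V$ with the fields in $H^m(\R^d,\R^d)$ that vanish outside $\Omega$, and set
\[
\Diff\coloneqq\{\varphi\in\Id+V:\det D\varphi>0\}.
\]
This is an open subset of $\Id+V$, whose elements are $C^1$ diffeomorphisms that map $\overline\Omega$ onto itself.
The next theorem combines \cite{IKT13}, \cite[Lem.~2.2, Thm.~4.4]{BV17}, \cite[Ch.~8]{You10} and \cite[Sec.~2]{NT24}.

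\begin{theorem}\label{thm:flow}
\begin{enumerate}[label=(\roman*)]
\item $\Diff$ is a topological group, and $(a,\varphi)\mapsto a\circ\varphi$ is continuous from $V\times\Diff$ to $V$. For $\varphi,\psi$ in a small ball around any element of $\Diff$, it holds
\[
\|a\circ\varphi\|_V\le C\|a\|_V,\qquad\|a\circ\varphi-a\circ\psi\|_{H^{m-1}}\le C\|a\|_V\|\varphi-\psi\|_{H^{m-1}}.
\]
\item The map $v\mapsto\varphi^v$ is continuous from $\mathcal V$ to $C([0,1],\Diff)$, and \eqref{eq:flow} holds in $V$ in integrated form.
\item For $v,w\in\mathcal V$, it holds pointwise on $\Omega$ that
\[
\partial_\varepsilon\varphi_1^{v+\varepsilon w}\big|_{\varepsilon=0}=D\varphi_1^v\int_0^1(D\varphi^v_t)^{-1}(w_t\circ\varphi^v_t)\dx t .
\]
\item If $v_n\weakly v$ in $\mathcal V$, then $T\circ(\varphi_1^{v_n})^{-1}\to T\circ(\varphi_1^v)^{-1}$ in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

By (i), (ii) and Gr\"onwall's inequality, every element of $\mathcal V$ has a neighborhood on which
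\begin{equation}\label{eq:flowlip}
\sup_t\|\varphi_t^v-\varphi_t^{v'}\|_{H^{m-1}}\le C\|v-v'\|_{\mathcal V}.
\end{equation}

\paragraph{Total variation}
We write $\Per(E)\coloneqq\TV(1_E)$ for the perimeter of $E$ relative to $\Omega$.
We use the compact embedding $\BV(\Omega)\hookrightarrow L^1(\Omega)$, the lower semi-continuity of $\TV$, the coarea formula and the relative isoperimetric inequality \cite[Ch.~3]{AFP00}.
Due to $K1\ne0$, the Poincar\'e inequality gives
\begin{equation}\label{eq:coercive}
\|z\|_{L^1}\le C\bigl(\TV(z)+|Kz|\bigr).
\end{equation}
The restriction $d\le7$ enters only through the following result on the torus $\mathbb T\coloneqq\R^d/(2\mathbb Z)^d$.

\begin{theorem}\label{thm:regularity}
Let $f$ be Lipschitz on $\mathbb T$, and let $E$ minimize $F\mapsto\Per(F;\mathbb T)-\int_Ff\dx x$.
Then, up to a null set, $E$ is open and bounded by a compact $C^{2,\alpha}$ hypersurface with mean curvature $f$, for some $\alpha>0$.
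Let $E_n$ be such minimizers for functions $f_n$ with uniformly bounded Lipschitz norms, and let $1_{E_n}\to1_E$ in $L^1$.
Then, $\partial E_n\to\partial E$ in the Hausdorff distance, and locally as graphs in $C^2$.
\end{theorem}

The version with $C^{1,\alpha}$ regularity and convergence is the theory of almost minimizers of the perimeter, see \cite[Part~III]{Mag12} and \cite[Thm.~4.2]{AFM13}.
The local graphs $u_n$ are then weak solutions of $-\Div(\nabla u_n/\sqrt{1+|\nabla u_n|^2})=f_n(\cdot,u_n)$.
Schauder estimates \cite{GT01} bound them locally in $C^{2,\alpha}$, which gives the stated version.

\paragraph{Analytic maps and subanalytic sets}
The inverse and implicit function theorems hold for analytic maps between Banach spaces.
In particular, solutions of analytic ODEs depend analytically on parameters.
We use the Lyapunov--Schmidt reduction in the following form.

\begin{lemma}\label{lem:LS}
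Let $F$ be an analytic map between Banach spaces, defined near $x_0$, such that $F(x_0)=0$ and $DF(x_0)$ is Fredholm.
Then, there are a compact cube $Q\subset\R^n$ and a map $\Lambda$, analytic near $Q$ and with values in a prescribed neighborhood of $x_0$, such that $\Lambda(Q)$ contains all zeros of $F$ sufficiently close to $x_0$.
\end{lemma}

\begin{proof}
Let $\pi_1,\pi_2$ be bounded projections onto the kernel and the range of $DF(x_0)$.
The map $x\mapsto(\pi_1(x-x_0),\pi_2F(x))$ has an analytic inverse near $x_0$.
Let $\Lambda(s)$ be its value at $(s,0)$, where $s$ lies in a small cube around $0$ in the kernel.
\end{proof}

We call a subset of $\R^n$ \emph{definable} if it is globally subanalytic, and a function definable if its graph is.
This class contains the semi-algebraic sets and the restrictions to a compact cube of functions that are analytic near it.
It is closed under Boolean operations, products and projections, and hence under taking closures, infima and suprema.
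For a definable $X\subset\R^n$, the set $\overline X\setminus X$ is null.
A definable null set in $\R^n$ has Hausdorff dimension at most $n-1$.
For these facts and part (i) below, see \cite{DM96}.
Part (ii) is the cellular Yomdin--Gromov lemma of Binyamini and Novikov \cite{BN21}.

\begin{theorem}\label{thm:tame}
\begin{enumerate}[label=(\roman*)]
\item If $h\colon(0,1)\to\R$ is definable and $h(t)\to0$ for $t\to0$, then there is $\theta\in(0,1]$ with $|h(t)|<t^\theta$ for all small $t$.
\item Every bounded definable set in $\R^n$ is a finite union of images $f(U)$. Here, $U$ is a product of $n$ factors, each equal to $(0,1)$ or $\{0\}$, and $f$ is a definable $C^1$ map with bounded derivative. Its $j$-th component depends only on the first $j$ variables and is strictly increasing in the $j$-th.
\end{enumerate}
\end{theorem}

The maps in (ii) are Lipschitz, and their first $j$ components form an injective map of the first $j$ variables.

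\section{Finite-Dimensional Reduction}\label{sec:reduction}
We first separate the two unknowns in \eqref{eq:S}.
For $v\in\mathcal V$ and $y,\omega\in\R^M$, we set
\[
G(v)\coloneqq K\bigl(T\circ(\varphi_1^v)^{-1}\bigr),\qquad N(y)\coloneqq\min\{\TV(z):Kz=y\},\qquad\eta_\omega\coloneqq\sum_{j=1}^M\omega_jk_j .
\]
The operator $K$ maps the span of the $k_j$ onto $\R^M$.
Together with \eqref{eq:coercive}, this shows that $N$ is a finite seminorm, and that the set $Z(y)$ of minimizers in its definition is non-empty, convex and compact in $L^1(\Omega)$.
Hence, the set
\[
W\coloneqq\partial N(0)=\Bigl\{\omega\in\R^M:\int_\Omega\eta_\omega z\dx x\le\TV(z)\text{ for all }z\in\BV(\Omega)\Bigr\}
\]
is compact and convex, and $\partial N(y)=\{\omega\in W:\omega\cdot y=N(y)\}$ is non-empty.
Further, $(v,z)\in S(y,c)$ holds if and only if $z\in Z(y-G(v))$ and $v$ attains
\begin{equation}\label{eq:mu}
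\mu(y,c)\coloneqq\inf_{v\in\mathcal V}\ \mathcal E(v)+cN\bigl(y-G(v)\bigr).
\end{equation}
We fix $r>1$ and set $\Pi_r\coloneqq\{(y,c):|y|\le r,\ 1/r\le c\le r\}$.

\begin{lemma}\label{lem:compact}
The infimum \eqref{eq:mu} is attained, and $\mu$ is continuous.
The set $\mathcal M_r$ of all minimizers for $(y,c)\in\Pi_r$ is compact in $\mathcal V$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:flow}(iv), $G$ is weakly sequentially continuous, so that the direct method applies.
Continuity follows from $|\mu(y,c)-\mu(y',c)|\le cN(y-y')$ and $\mu(y,c)\le\mu(y,c')\le(c'/c)\mu(y,c)$ for $c\le c'$.
Let $v_n$ be minimizers for $(y_n,c_n)\to(y,c)$.
They are bounded, and a subsequence converges weakly to some $v$.
Along it,
\[
\mathcal E(v_n)=\mu(y_n,c_n)-c_nN\bigl(y_n-G(v_n)\bigr)\to\mu(y,c)-cN\bigl(y-G(v)\bigr)\le\mathcal E(v)\le\liminf_{n\to\infty}\mathcal E(v_n).
\]
Hence, equality holds, $v$ is a minimizer, and the convergence is strong.
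\end{proof}

\subsection{Velocities}
For $\varphi\in\Diff$, $\omega\in\R^M$ and $\rho\in\A$, we define $\varrho(\varphi,\omega)\in H^{m-1}(\Omega)$, an operator $A(\varphi)\colon V\to V^*$ and a functional $P(\varphi,\rho)\in V^*$ by
\begin{align*}
\varrho(\varphi,\omega)&\coloneqq(\eta_\omega\circ\varphi)\det D\varphi,\\
\langle A(\varphi)a,b\rangle&\coloneqq\langle a\circ\varphi^{-1},b\circ\varphi^{-1}\rangle_V,\\
\langle P(\varphi,\rho),b\rangle&\coloneqq\int_\Omega T\Div\bigl(\rho\,(D\varphi)^{-1}b\bigr)\dx x .
\end{align*}
A change of variables gives
\begin{equation}\label{eq:G}
\omega\cdot G(v)=\int_\Omega T\varrho(\varphi_1^v,\omega)\dx x .
\end{equation}
In these formulas, $T$ is neither differentiated nor composed with $\varphi$.
This is why it needs no regularity.

\begin{lemma}\label{lem:analytic}
The maps $\varrho$, $A$, $P$ and $(\varphi,\rho)\mapsto A(\varphi)^{-1}P(\varphi,\rho)\in V$ are analytic.
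\end{lemma}

\begin{proof}
Since $H^{m-1}$ is a Banach algebra, $\det D\varphi$ and $(D\varphi)^{-1}$ depend analytically on $\varphi$ as elements of $H^{m-1}$.
This settles $P$, because $\A$ is an algebra contained in $H^1$.
If $k$ is analytic near $\overline\Omega$ and $\varphi$ is fixed, the Cauchy estimates give
\[
\|(\partial^\beta k)\circ\varphi\|_{H^{m-1}}\le C\|\partial^\beta k\|_{C^{m-1}(\overline\Omega)}\le C^{|\beta|+1}\beta!\,.
\]
Thus, the series $k\circ(\varphi+h)=\sum_\beta((\partial^\beta k)\circ\varphi)h^\beta/\beta!$ converges in $H^{m-1}$ for small $h\in V$, which settles $\varrho$.

Next, the operators $\partial_i^\varphi a\coloneqq(\partial_i(a\circ\varphi^{-1}))\circ\varphi=\sum_j((D\varphi)^{-1})_{ji}\partial_ja$ are bounded from $H^k$ to $H^{k-1}$ for $1\le k\le m$, and they are analytic in $\varphi$.
Let $B^\varphi$ arise from $B$ by replacing each $\partial_i$ with $\partial_i^\varphi$.
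Then, $\langle A(\varphi)a,b\rangle=\int_\Omega B^\varphi a\cdot B^\varphi b\,\det D\varphi\dx x$ is analytic.
By Theorem~\ref{thm:flow}(i), $A(\varphi)$ is coercive and hence invertible.
\end{proof}

\begin{lemma}[Optimality condition]\label{lem:EL}
For every $v\in\mathcal M_r$, there is $\omega\in rW$ such that $\varphi=\varphi^v$ satisfies
\begin{equation}\label{eq:shoot}
\varphi_t=\Id+\int_0^tA(\varphi_s)^{-1}P(\varphi_s,\rho)\dx s,\qquad t\in[0,1],
\end{equation}
with $\rho=\varrho(\varphi_1,\omega)$.
\end{lemma}

\begin{proof}
Let $w\in\mathcal V$ and $b\coloneqq\int_0^1(D\varphi_t)^{-1}(w_t\circ\varphi_t)\dx t\in H^{m-1}$.
The quotients $(\varphi_1^{v+\varepsilon w}-\varphi_1)/\varepsilon$ are bounded in $H^{m-1}$ by \eqref{eq:flowlip}, and they converge pointwise to $h\coloneqq D\varphi_1b$.
Hence, they converge in $\A$.
Since also $D\varphi_1^{v+\varepsilon w}\to D\varphi_1$ uniformly, we get for any $\omega$ that
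\begin{align*}
\partial_\varepsilon\varrho(\varphi_1^{v+\varepsilon w},\omega)\big|_{\varepsilon=0}
&=(\nabla\eta_\omega\circ\varphi_1)\cdot h\,\det D\varphi_1+(\eta_\omega\circ\varphi_1)\cof D\varphi_1:Dh\\
&=\cof D\varphi_1:D\bigl((\eta_\omega\circ\varphi_1)h\bigr)=\Div\bigl(\varrho(\varphi_1,\omega)b\bigr)
\end{align*}
in $L^2$.
The last step is the Piola identity $\Div((\cof D\varphi_1)^{\mathrm T}q)=\cof D\varphi_1:Dq$.
By \eqref{eq:G}, $G$ has a bounded G\^ateaux derivative, given by
\[
\omega\cdot G'(v)w=\int_0^1\bigl\langle P(\varphi_t,\varrho(\varphi_1,\omega)),w_t\circ\varphi_t\bigr\rangle\dx t .
\]
Let $v$ be a minimizer for $(y,c)\in\Pi_r$, and set $W_0\coloneqq c\,\partial N(y-G(v))\subset rW$.
The one-sided derivatives of the objective in \eqref{eq:mu} are non-negative, that is,
\[
\max_{\omega\in W_0}\langle v-G'(v)^*\omega,w\rangle_{\mathcal V}\ge0\qquad\text{for all }w\in\mathcal V .
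\]
So $v$ cannot be strictly separated from the compact convex set $G'(v)^*W_0$, and $v=G'(v)^*\omega$ for some $\omega\in W_0$.
With $\rho=\varrho(\varphi_1,\omega)$, this means that for almost every $t$
\begin{equation}\label{eq:riesz}
\langle v_t,a\rangle_V=\langle P(\varphi_t,\rho),a\circ\varphi_t\rangle\qquad\text{for all }a\in V .
\end{equation}
As $\partial_t\varphi_t=v_t\circ\varphi_t$, this is equivalent to $A(\varphi_t)\partial_t\varphi_t=P(\varphi_t,\rho)$.
\end{proof}

\begin{proposition}[Parametrization of the velocities]\label{prop:vel}
There are a compact definable set $Q_1\subset\R^{n_1}$ and a Lipschitz map $\mathbf v\colon Q_1\to C([0,1],V)$ such that $\mathcal M_r\subset\mathbf v(Q_1)$, and $\mathcal E\circ\mathbf v$ and $G\circ\mathbf v$ are continuous and definable.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the set of $(v,\omega)\in\mathcal M_r\times rW$ that satisfy the conclusion of Lemma~\ref{lem:EL}.
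It is closed by Theorem~\ref{thm:flow}(ii), and hence compact.
Fix $(v_0,\omega_0)\in\mathcal C$, and set $\rho_0\coloneqq\varrho(\varphi_1^{v_0},\omega_0)$.
We regard \eqref{eq:shoot} as an analytic ODE with a free parameter $\rho\in\A$.
It is solvable on $[0,1]$ for $\rho=\rho_0$.
So for $\rho$ near $\rho_0$, it has a unique solution $\Phi(\rho)\in C^1([0,1],\Diff)$, which is analytic in $\rho$.

The velocity $u(\rho)_t\coloneqq\partial_t\Phi(\rho)_t\circ\Phi(\rho)_t^{-1}$ lies in $C([0,1],V)$, has the flow $\Phi(\rho)$, and satisfies \eqref{eq:riesz}.
The right-hand side of \eqref{eq:riesz} involves the three factors $\rho$, $(D\Phi(\rho)_t)^{-1}$ and $a\circ\Phi(\rho)_t$.
Near $\rho_0$, each is a bounded Lipschitz function of $\rho$ with values in $\A$, uniformly in $t$ and $\|a\|_V\le1$.
For the last factor, this is Theorem~\ref{thm:flow}(i).
Hence, $\rho\mapsto u(\rho)\in C([0,1],V)$ is Lipschitz near $\rho_0$.
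Moreover, $G(u(\rho))$ is analytic by \eqref{eq:G}, and so is
\[
\mathcal E(u(\rho))=\frac12\int_0^1\bigl\langle A(\Phi(\rho)_t)\partial_t\Phi(\rho)_t,\partial_t\Phi(\rho)_t\bigr\rangle\dx t .
\]

Now, consider the analytic map
\[
F(\rho,\omega)\coloneqq\rho-\varrho\bigl(\Phi(\rho)_1,\omega\bigr)\in\A .
\]
Its second term is analytic with values in $H^{m-1}$, which embeds compactly into $\A$.
Thus, $DF(\rho_0,\omega_0)$ is Fredholm, and Lemma~\ref{lem:LS} provides $\Lambda=(\Lambda_\rho,\Lambda_\omega)$ on a cube $Q$.
If $(v,\omega)\in\mathcal C$ is close to $(v_0,\omega_0)$, then $\rho=\varrho(\varphi_1^v,\omega)$ is close to $\rho_0$.
Uniqueness for the ODE gives $\varphi^v=\Phi(\rho)$, so that $F(\rho,\omega)=0$ and $v\in u(\Lambda_\rho(Q))$.

By compactness of $\mathcal C$, finitely many such maps $u\circ\Lambda_\rho$ cover $\mathcal M_r$.
After adding dummy variables and translating, their cubes are disjoint subsets of one space $\R^{n_1}$.
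We let $Q_1$ be their union.
\end{proof}

\subsection{Sources}
Any $\omega\in W$ satisfies $\int_\Omega\eta_\omega\dx x=0$, as we see by testing with constants.
We say that $\omega\in W$ \emph{calibrates} $z$ if $\int_\Omega\eta_\omega z\dx x=\TV(z)$, and that it calibrates a set $E$ if it calibrates $1_E$.
Since
\[
\TV(z)-\int_\Omega\eta_\omega z\dx x=\int_\R\Bigl(\Per(\{z>t\})-\int_{\{z>t\}}\eta_\omega\dx x\Bigr)\dx t
\]
has a non-negative integrand, $\omega$ calibrates $z$ if and only if it calibrates almost every superlevel set.
Let $\mathcal K$ be the set of pairs $(\omega,E)$ such that $\omega\in W$ calibrates $E$ and $0<|E|<1$.
On $\mathcal K$, the relative isoperimetric inequality yields
\[
\min\{|E|,1-|E|\}^{(d-1)/d}\le C\Per(E)\le C\min\{|E|,1-|E|\}.
\]
Hence, $|E|$ stays away from $0$ and $1$, and $\Per(E)$ is bounded from above and from below by positive constants.
By lower semi-continuity of the perimeter, $\mathcal K$ is compact in $\R^M\times L^1(\Omega)$.

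\begin{lemma}[Parametrization of the level sets]\label{lem:sets}
There are a compact definable set $Q_0$ and sets $\mathbf E(e)\subset\Omega$, $e\in Q_0$, among which are $\emptyset$ and all sets occurring in $\mathcal K$, with the following properties.
The map $e\mapsto1_{\mathbf E(e)}\in L^1(\Omega)$ is Lipschitz, and $\Per(\mathbf E(e))$ and $K1_{\mathbf E(e)}$ are continuous and definable.
\end{lemma}

\begin{proof}
\emph{Step 1: Reflection.}
The torus $\mathbb T$ consists of $2^d$ unit cubes, which are permuted by the group $\Gamma$ generated by the reflections $x_i\mapsto-x_i$.
A tilde denotes the $\Gamma$-invariant extension from $\Omega$ to $\mathbb T$.
The functions $\tilde\eta_\omega$, $\omega\in W$, have uniformly bounded Lipschitz norms.
Applying the definition of $W$ in each cube, we get $\Per(F;\mathbb T)\ge\int_F\tilde\eta_\omega\dx x$ for all $F\subset\mathbb T$.
An invariant set has no perimeter on the faces of the cubes, since its traces from both sides agree.
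Thus, equality holds for $F=\tilde E$ if $(\omega,E)\in\mathcal K$, and Theorem~\ref{thm:regularity} applies to $\tilde E$.

\emph{Step 2: Graphs.}
Fix $(\omega_0,E_0)\in\mathcal K$, and let $\Sigma\coloneqq\partial\tilde E_0$ have the outer normal $\nu$.
By extending $\nu$, mollifying and averaging over $\Gamma$, we find a smooth $\Gamma$-equivariant vector field $X$ on $\mathbb T$ with $X\cdot\nu>0$ on $\Sigma$.
For small $\varepsilon$, the map $\Psi(x,t)\coloneqq x+tX(x)$ is a $C^2$ diffeomorphism from $\Sigma\times(-\varepsilon,\varepsilon)$ onto a neighborhood of $\Sigma$.
Equivariance implies $|X_i(x)|\le C\dist(x_i,\mathbb Z)$.
So, after decreasing $\varepsilon$, the point $\Psi(x,t)$ lies in the same open cube or face as $x$.

For an invariant $h\in C^1(\Sigma)$ of small norm, let $E_h$ be the invariant set that agrees with $\tilde E_0$ outside this neighborhood, and with $\Psi(\{t<h(x)\})$ inside it.
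If $(\omega_n,E_n)\to(\omega_0,E_0)$ in $\mathcal K$, then Theorem~\ref{thm:regularity} and the implicit function theorem show that $\partial\tilde E_n=\{\Psi(x,h_n(x)):x\in\Sigma\}$ for large $n$, where $h_n\to0$ in $C^2(\Sigma)$.
The functions $h_n$ are unique and therefore invariant.
The $L^1$ convergence determines on which side of its boundary the set $\tilde E_n$ lies, so that $\tilde E_n=E_{h_n}$.

\emph{Step 3: Analyticity.}
Fix $p>d$, and let $W^{2,p}_\Gamma$ and $L^p_\Gamma$ be the spaces of invariant functions on $\Sigma$.
Let $H(h)(x)$ be the mean curvature of $\partial E_h$ at $\Psi(x,h(x))$.
In local coordinates, $H(h)$ is linear in the second derivatives of $x\mapsto x+h(x)X(x)$, with coefficients that are analytic functions of the first derivatives.
As $W^{2,p}(\Sigma)\hookrightarrow C^1(\Sigma)$, the map $H\colon W^{2,p}_\Gamma\to L^p_\Gamma$ is analytic near $0$.
Its derivative at $0$ is $-(X\cdot\nu)\Delta_\Sigma$ plus a first-order operator with bounded coefficients.
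It is Fredholm by elliptic $L^p$ theory \cite{GT01}, since $\Delta_\Sigma$ commutes with $\Gamma$.

Almost every $x\in\Sigma$ lies in an open cube, and the segment $\Psi(x,\cdot)$ stays in it.
Therefore, $\tilde k_j(\Psi(x,t))=\sum_na_{j,n}(x)t^n$ for small $|t|$, where $\|a_{j,n}\|_{L^\infty(\Sigma)}\le C^{n+1}$.
Consequently,
\[
F(h,\omega)\coloneqq H(h)-\tilde\eta_\omega\bigl(\Psi(\cdot,h)\bigr)
\]
is analytic from a neighborhood of $(0,\omega_0)$ in $W^{2,p}_\Gamma\times\R^M$ to $L^p_\Gamma$.
The second term contributes a compact operator to the derivative, so that $DF(0,\omega_0)$ is Fredholm.

The Jacobian $\mathcal J(x,t)$ of $\Psi$ is a polynomial in $t$ with bounded coefficients.
Hence,
\[
\int_{E_h\cap\Omega}k_j\dx x=\int_{E_0}k_j\dx x+\int_{\Sigma\cap\Omega}\int_0^{h(x)}k_j(\Psi(x,t))\mathcal J(x,t)\dx t\dx\mathcal H^{d-1}(x)
\]
is analytic in $h$, and $\|1_{E_h}-1_{E_{h'}}\|_{L^1}\le C\|h-h'\|_\infty$.
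By the area formula, $\Per(E_h\cap\Omega)=2^{-d}\mathcal H^{d-1}(\partial E_h)$ is analytic in $h$ as well.

\emph{Step 4: Covering.}
By Step 2, each $(\omega,E)\in\mathcal K$ close to $(\omega_0,E_0)$ corresponds to a zero $(h,\omega)$ of $F$ close to $(0,\omega_0)$.
Lemma~\ref{lem:LS} covers these zeros by an analytic image of a cube.
Since $\mathcal K$ is compact, finitely many cubes suffice.
We join them as in the proof of Proposition~\ref{prop:vel}, and add an isolated point for the empty set.
\end{proof}

The set $Z(y)$ may be infinite-dimensional, but it suffices to parametrize its extreme points.

\begin{proposition}[Parametrization of the sources]\label{prop:src}
Let $r'>0$.
There are a compact definable set $Q_2\subset\R^{n_2}$, a Lipschitz map $\mathbf z\colon Q_2\to L^1(\Omega)$ with range bounded in $L^\infty(\Omega)$, and a function $\ell\ge\TV\circ\,\mathbf z$ on $Q_2$ with the following properties.
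The maps $\ell$ and $K\circ\mathbf z$ are continuous and definable.
For $|y|\le r'$, every extreme point of $Z(y)$ equals $\mathbf z(\sigma)$ for some $\sigma\in Q_2$ with $\ell(\sigma)=N(y)$.
In particular, these sets $Z(y)$ are uniformly bounded in $L^\infty(\Omega)$.
\end{proposition}

\begin{proof}
Choose $\omega\in\partial N(y)$.
Then, $Z(y)$ consists of those $z$ with $Kz=y$ that are calibrated by $\omega$.
Let $z$ be an extreme point, and suppose that its essential range contains points $t_0<\dots<t_{M+1}$.
Set $h_i(t)\coloneqq\min\{\max\{t,t_{i-1}\},t_i\}-t_{i-1}$ for $1\le i\le M+1$.
There is a non-trivial linear combination $h$ of the $h_i$ with $K(h\circ z)=0$.
As $h$ is continuous and does not vanish at all the $t_i$, we have $h\circ z\ne0$.
For small $\varepsilon$, the maps $t\mapsto t\pm\varepsilon h(t)$ are increasing and bi-Lipschitz.
Hence, almost every superlevel set of $z\pm\varepsilon h\circ z$ is calibrated by $\omega$, and both functions lie in $Z(y)$.
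This contradicts extremality.

Thus, $z$ takes at most $M+1$ values.
We can write $z=a_0+\sum_{i=1}^Ma_i1_{E_i}$ with $\sum_ia_i\Per(E_i)=N(y)$.
For each $i\ge1$, either $a_i>0$ and $E_i$ is a superlevel set with $(\omega,E_i)\in\mathcal K$, or $a_i=0$ and $E_i=\emptyset$.
The lower bound for the perimeter on $\mathcal K$ bounds $a_1,\dots,a_M$, and then \eqref{eq:coercive} bounds $a_0$.
If $L=L(r')$ is a common bound, we take $Q_2\coloneqq[-L,L]\times[0,L]^M\times Q_0^M$ and
\[
\mathbf z(a,e)\coloneqq a_0+\sum_{i=1}^Ma_i1_{\mathbf E(e_i)},\qquad\ell(a,e)\coloneqq\sum_{i=1}^Ma_i\Per(\mathbf E(e_i)).
\]
The last claim follows from the Krein--Milman theorem.
\end{proof}

\subsection{Solution sets}
For $\mathcal G\subset\R^n\times\R^{n_1}\times\R^{n_2}$, we write $\mathcal G_{p,s}\coloneqq\{\sigma:(p,s,\sigma)\in\mathcal G\}$.
Closed convex hulls are taken in $L^1(\Omega)$.

\begin{proposition}\label{prop:graph}
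The function $\mu$ is definable on $\Pi_r$.
There is a compact definable set $\mathcal G\subset\Pi_r\times Q_1\times Q_2$ such that
\begin{equation}\label{eq:rep}
S(p)=\bigcup_{s}\ \{\mathbf v(s)\}\times\cconv\mathbf z(\mathcal G_{p,s})\qquad\text{for all }p=(y,c)\in\Pi_r .
\end{equation}
\end{proposition}

\begin{proof}
We apply Proposition~\ref{prop:src} with $r'\coloneqq r+\max_{\mathcal M_r}|G|$.
Call $(s,\sigma)\in Q_1\times Q_2$ feasible for $y$ if $G(\mathbf v(s))+K\mathbf z(\sigma)=y$.
Its cost $\mathcal E(\mathbf v(s))+c\ell(\sigma)$ is then at least $\mu(y,c)$, and equality implies $(\mathbf v(s),\mathbf z(\sigma))\in S(y,c)$.
Conversely, let $(v,z)\in S(y,c)$, and choose $s$ with $v=\mathbf v(s)$.
Each extreme point of $Z(y-G(v))$ has the form $\mathbf z(\sigma)$, where $(s,\sigma)$ is feasible with cost $\mu(y,c)$.
Hence, $\mu$ is the minimal cost of a feasible pair, and so it is definable.

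Let $\mathcal G$ consist of all $(y,c,s,\sigma)$ such that $(s,\sigma)$ is feasible for $y$ with cost $\mu(y,c)$.
This set is definable, and it is compact because $\mu$ is continuous.
The inclusion $\subset$ in \eqref{eq:rep} follows from the Krein--Milman theorem.
The inclusion $\supset$ holds since the sets $Z(\cdot)$ are closed and convex.
\end{proof}

In \eqref{eq:rep}, only sources with the same velocity may be combined.
We therefore need to approximate a whole fiber $\mathcal G_{p',s'}$ with a single $s$.
We call $\mathcal G$ \emph{$\theta$-calm} at $p$ if there are $C,\varepsilon>0$ such that, whenever $|p'-p|\le\varepsilon$ and $\mathcal G_{p',s'}\ne\emptyset$, there is $s$ with $\mathcal G_{p,s}\ne\emptyset$ and
\begin{equation}\label{eq:calm}
|s-s'|+\sup_{\sigma'\in\mathcal G_{p',s'}}\dist(\sigma',\mathcal G_{p,s})\le C|p-p'|^\theta .
\end{equation}

\begin{lemma}\label{lem:calm}
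Let $\mathcal G\subset\R^n\times\R^{n_1}\times\R^{n_2}$ be compact and definable.
For every $p$, it is $\theta$-calm at $p$ for some $\theta\in(0,1]$.
It is $1$-calm at all $p$ outside a closed definable null set.
\end{lemma}

\begin{proof}
If $p$ is not in the projection of $\mathcal G$, which is closed, there is nothing to show.
Otherwise, take the infimum of the left-hand side of \eqref{eq:calm} over all $s$ with $\mathcal G_{p,s}\ne\emptyset$.
Let $h(t)$ be the supremum of this infimum over all $(p',s')$ with $|p'-p|\le t$ and $\mathcal G_{p',s'}\ne\emptyset$.
The function $h$ is bounded and definable.
Let $(p_k,s_k)$ be such pairs with $p_k\to p$.
Along a subsequence, $s_k\to s$.
Compactness of $\mathcal G$ implies that $\mathcal G_{p,s}\ne\emptyset$ and that $\sup_{\sigma'\in\mathcal G_{p_k,s_k}}\dist(\sigma',\mathcal G_{p,s})\to0$.
Hence, $h(t)\to0$ for $t\to0$, and Theorem~\ref{thm:tame}(i) gives the first claim.

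For the second one, we start with a bounded definable set $\mathcal X\subset\R^n\times\R^k$ and show the following.
\begin{itemize}
\item[$(*)$] For each $p$ outside a closed definable null set, there are $C,\varepsilon>0$ such that every $(p',x')\in\mathcal X$ with $|p'-p|\le\varepsilon$ admits $(p,x)\in\mathcal X$ with $|x-x'|\le C|p-p'|$.
\end{itemize}
By Theorem~\ref{thm:tame}(ii), we may assume that $\mathcal X$ is the image of a product $U\times U'$ under a single Lipschitz map $(\xi,\zeta)\mapsto(f_0(\xi),f_1(\xi,\zeta))$, where $f_0\colon U\to\R^n$ is $C^1$ and injective.
Let $O$ be the image under $f_0$ of the points where $Df_0$ has rank $n$.
This set is open and possibly empty, and $f_0^{-1}$ is $C^1$ on it.
By Sard's theorem, $f_0(U)\setminus O$ is null.
Hence, $\overline{f_0(U)}\setminus O$ is a closed definable null set.
Outside $\overline{f_0(U)}$, the assertion is void.
If $p\in O$ and $x'=f_1(f_0^{-1}(p'),\zeta)$, we take $x\coloneqq f_1(f_0^{-1}(p),\zeta)$.
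This proves $(*)$.

Now, Theorem~\ref{thm:tame}(ii) writes $\mathcal G$ as a finite union of images of Lipschitz maps
\[
U_i\times U_i'\ni(q,\zeta)\mapsto\bigl(b_i(q),e_i(q,\zeta)\bigr),
\]
where $b_i\colon U_i\to\R^n\times\R^{n_1}$ is injective.
For each non-empty set $I$ of indices, we apply $(*)$ to
\[
\mathcal X_I\coloneqq\bigl\{(p,s,(q_i)_{i\in I}):q_i\in U_i\text{ and }b_i(q_i)=(p,s)\text{ for all }i\in I\bigr\}.
\]
Let $p$ lie outside the finitely many exceptional sets, let $p'$ be close to $p$, and let $\mathcal G_{p',s'}\ne\emptyset$.
Set $I\coloneqq\{i:(p',s')\in b_i(U_i)\}$ and $q_i'\coloneqq b_i^{-1}(p',s')$.
By $(*)$, there is a point $(p,s,(q_i)_i)\in\mathcal X_I$ within distance $C|p-p'|$ of $(p',s',(q_i')_i)$.
Every $\sigma'\in\mathcal G_{p',s'}$ equals $e_i(q_i',\zeta)$ for some $i\in I$ and $\zeta\in U_i'$.
Then, $e_i(q_i,\zeta)$ lies in $\mathcal G_{p,s}$ and within distance $C|p-p'|$ of $\sigma'$.
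\end{proof}

\begin{corollary}\label{cor:transfer}
Let $\mathcal G$ be compact and $\theta$-calm at $p$, and let $\mathbf v,\mathbf z$ be Lipschitz maps into $C([0,1],V)$ and $L^1(\Omega)$, the latter with range bounded in $L^\infty(\Omega)$.
Let $S(\cdot)$ be given by the formula in \eqref{eq:rep}.
Then, all $p'$ close to $p$ and all $(v,z)\in S(p')$ satisfy $\err(v,z;S(p))\le C|p-p'|^\theta$.
\end{corollary}

\begin{proof}
Let $v=\mathbf v(s')$ and $z\in\cconv\mathbf z(\mathcal G_{p',s'})$.
Choose $s$ according to \eqref{eq:calm}, and set $v^*\coloneqq\mathbf v(s)$.
The $L^1$ distance to $\cconv\mathbf z(\mathcal G_{p,s})$ is a continuous convex function.
It is at most $C|p-p'|^\theta$ on $\mathbf z(\mathcal G_{p',s'})$, and therefore also at $z$.
The uniform bound in $L^\infty$ gives $\|z-z^*\|_{L^2}^2\le C\|z-z^*\|_{L^1}$.
\end{proof}

\section{Regularizing Properties}\label{sec:proper}
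We now return to the model \eqref{eq:model} and denote the set of its minimizers in $\mathcal V\times\BV(\Omega)$ by $S_\lambda(g)$.
The link to Section~\ref{sec:reduction} is that each of them is a minimal solution for its own predicted data.

\begin{theorem}[Existence of minimizers]\label{thm:exist}
Let $g\in\R^M$, $\lambda\in(0,\infty)^2$ and $c\coloneqq\lambda_2/\lambda_1$.
Then, $S_\lambda(g)$ is the union of the sets $S(y,c)$ over all minimizers $y$ of $\frac12|y-g|^2+\lambda_1\mu(y,c)$.
It is non-empty and contained in $C([0,1],V)\times L^\infty(\Omega)$.
Each $(v,z)\in S_\lambda(g)$ satisfies
\begin{equation}\label{eq:residual}
|KR_{v,z}-g|\le\lambda_2\max_{\omega\in W}|\omega| .
\end{equation}
\end{theorem}

\begin{proof}
The description follows by minimizing first under the constraint $KR_{v,z}=y$, and then over $y$.
The function of $y$ is continuous and coercive, so that minimizers exist.
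The regularity follows from Propositions~\ref{prop:vel} and~\ref{prop:src}.
Finally, $Kz$ minimizes the convex function $y'\mapsto\frac12|y'+G(v)-g|^2+\lambda_2N(y')$.
Hence, $g-KR_{v,z}\in\lambda_2\partial N(Kz)\subset\lambda_2W$.
\end{proof}

In particular, posing \eqref{eq:model} on $\mathcal V\times L^2(\Omega)$ as in \cite{NT24} leads to the same minimizers.
Next, we keep $\lambda$ fixed and perturb the data.

\begin{theorem}[Dependence on the data]\label{thm:stab}
Fix $\lambda\in(0,\infty)^2$.
For every $g\in\R^M$, there are $\theta\in(0,1]$ and $C,\varepsilon>0$ such that
\[
\err\bigl(v,z;S_\lambda(g)\bigr)\le C|g'-g|^\theta\qquad\text{whenever }|g'-g|\le\varepsilon\text{ and }(v,z)\in S_\lambda(g').
\]
For all $g$ outside a closed set of Hausdorff dimension at most $M-1$, this holds with $\theta=1$.
\end{theorem}

\begin{proof}
Let $c=\lambda_2/\lambda_1$ and $j\in\N$.
By \eqref{eq:residual}, there is $r$ such that $(y,c)\in\Pi_r$ for all minimizers $y$ in Theorem~\ref{thm:exist} with $|g|\le j$.
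With $\mathcal G$ from Proposition~\ref{prop:graph}, we define
\[
\mathcal G'\coloneqq\Bigl\{(g,(y,s),\sigma):|g|\le j,\ (y,c,s,\sigma)\in\mathcal G,\ y\in\argmin_{|y'|\le r}\tfrac12|y'-g|^2+\lambda_1\mu(y',c)\Bigr\}.
\]
This set is compact and definable, because $\mu$ is continuous and definable on $\Pi_r$.
It represents $S_\lambda(g)$ in the form \eqref{eq:rep}, with $(y,s)$ in the role of $s$.
Lemma~\ref{lem:calm} and Corollary~\ref{cor:transfer} give the estimate for $|g|<j$, with $\theta=1$ outside a closed definable null set $\mathcal N_j$.
Hence, $\theta=1$ is admissible on the open set $\bigcup_j(\{|g|<j\}\setminus\mathcal N_j)$.
Its complement is contained in $\bigcup_j\mathcal N_j$ and thus has dimension at most $M-1$.
\end{proof}

We come to the main result.

\begin{theorem}[Convergence rates for vanishing noise]\label{thm:noise}
\leavevmode
\begin{enumerate}[label=(\roman*)]
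\item For every $g\in\R^M$ and $c>0$, there are $\theta\in(0,1]$ and $C,\varepsilon>0$ with the following property.
If $|g^\delta-g|\le\delta$ and
\[
\tau\coloneqq\delta+\lambda_2+|\lambda_2/\lambda_1-c|\le\varepsilon,
\]
then every minimizer $(v,z)$ of $J_{\lambda,g^\delta}$ satisfies $\err(v,z;S(g,c))\le C\tau^\theta$.
\item For all $(g,c)$ outside a closed subset of $\R^M\times(0,\infty)$ of Hausdorff dimension at most $M$, this holds with $\theta=1$.
\item Let $c>0$ be arbitrary, and consider only parameters with $\lambda_2=c\lambda_1$.
Then, $\theta=1$ is admissible for all $g$ outside a closed subset of $\R^M$ of Hausdorff dimension at most $M-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $r\in\N$ such that $p\coloneqq(g,c)$ lies in the interior of $\Pi_r$, and set $p'\coloneqq(KR_{v,z},\lambda_2/\lambda_1)$.
By Theorem~\ref{thm:exist}, we have $(v,z)\in S(p')$ and
\[
|p'-p|\le|KR_{v,z}-g^\delta|+\delta+|\lambda_2/\lambda_1-c|\le C\tau .
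\]
Thus, $p'\in\Pi_r$ for small $\tau$, and Proposition~\ref{prop:graph}, Lemma~\ref{lem:calm} and Corollary~\ref{cor:transfer} yield (i).
They also yield $\theta=1$ outside a closed definable null set in $\R^{M+1}$.
Letting $r$ run through $\N$, we obtain (ii) as in the proof of Theorem~\ref{thm:stab}.
For (iii), we apply Lemma~\ref{lem:calm} to the slice $\{(y,s,\sigma):(y,c,s,\sigma)\in\mathcal G\}$ instead.
\end{proof}

\begin{remark}
The choice $\lambda_2=c\lambda_1\le C\delta$ gives the rate $O(\delta^\theta)$ for all data, and $O(\delta)$ for almost all data.
The data term enters the proof only through the residual.
For any other fidelity term that depends on $KR_{v,z}$ alone, the same estimates hold for its minimizers with $\tau=|KR_{v,z}-g|+|\lambda_2/\lambda_1-c|$.
\end{remark}

The rate for the image itself also depends on the regularity of the template.
We extend $T$ by zero and set $\varpi_q(t)\coloneqq\sup_{|h|\le t}\|T(\cdot+h)-T\|_{L^q(\R^d)}$.

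\begin{corollary}[Convergence of the reconstructions]
In Theorem~\ref{thm:noise}, after decreasing $\varepsilon$, there is $(v^*,z^*)\in S(g,c)$ such that
\[
\|R_{v,z}-R_{v^*,z^*}\|_{L^q}\le C\bigl(\tau^{\theta/q}+\varpi_q(\tau^\theta)\bigr),\qquad q\in\{1,2\}.
\]
If $T\in\BV(\Omega)$, the error in $L^1$ is at most $C\tau^\theta$.
\end{corollary}

\begin{proof}
Take $(v^*,z^*)$ from Theorem~\ref{thm:noise}, and set $t\coloneqq\tau^\theta$ and $\chi\coloneqq(\varphi_1^{v^*})^{-1}\circ\varphi_1^v$.
As $v,v^*$ lie in the compact set $\mathcal M_r$, Theorem~\ref{thm:flow} and \eqref{eq:flowlip} give $\|\chi-\Id\|_\infty\le Ct$ and $\|D\chi-I\|_\infty\le1/2$ for small $\tau$.
Hence, the maps $\Id+s(\chi-\Id)$, $s\in[0,1]$, are diffeomorphisms with Jacobians at least $2^{-d}$.
If $T_t$ is a mollification of $T$ at scale $t$, changes of variables show that
\[
\|T\circ(\varphi_1^v)^{-1}-T\circ(\varphi_1^{v^*})^{-1}\|_{L^q}\le C\|T-T\circ\chi\|_{L^q}\le C\bigl(\|T-T_t\|_{L^q}+t\|\nabla T_t\|_{L^q}\bigr)\le C\varpi_q(t).
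\]
Finally, $\varpi_1(t)\le Ct$ holds for $T\in\BV(\Omega)$.
\end{proof}

\section{Examples and Sharpness}\label{sec:examples}
First, we show that the linear rate is the best possible one, whatever the data and the parameters.

\begin{proposition}
For every $g\in\R^M$ and $c>0$, there is $\kappa>0$ with the following property.
For all small $\delta$ and all $\lambda$, there are $g^\delta$ with $|g^\delta-g|=\delta$ and $(v,z)\in S_\lambda(g^\delta)$ with $\err(v,z;S(g,c))\ge\kappa\delta$.
\end{proposition}

\begin{proof}
Let $(v,z_0)\in S_\lambda(g)$ and $a\coloneqq\delta/|K1|$.
Since $\TV$ ignores constants, $(v,z_0\pm a)\in S_\lambda(g\pm aK1)$.
For one of the two signs, $z=z_0\pm a$ satisfies $|KR_{v,z}-g|\ge\delta$.
By \eqref{eq:flowlip} and \eqref{eq:G}, the map $G$ is locally Lipschitz.
As $\mathcal M_r$ is compact, we get $|KR_{v,z}-g|\le C\err(v,z;S(g,c))$ whenever this error is below a fixed threshold.
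\end{proof}

In the remaining examples, we take $T=0$ and $\lambda_2=c\lambda_1$, so that all optimal velocities vanish.
Further, $\psi\colon(0,\infty)\to(0,\infty)$ is an arbitrary increasing function with $\psi(t)\to0$ for $t\to0$.

\begin{example}[Small exponents and smooth kernels]
Let $f\colon[0,1]\to[-1,1]$ be a smooth increasing bijection with $f(1/2)=0$.
We set $a\coloneqq1-f^2$ and $b\coloneqq f(1-f^2)$, and use the three kernels
\[
k_1=1,\qquad k_2(x)=-a'(x_1),\qquad k_3(x)=-b'(x_1).
\]
For $t\in[0,1/4]$, let $s\coloneqq f^{-1}(t)$ and $z_t\coloneqq1_{\{x_1>s\}}-(1-s)$.
Then, $Kz_t=(0,1-t^2,t(1-t^2))$.

With $\beta\coloneqq2t/(1-3t^2)\in[0,1)$, the polynomial $\pi(\xi)\coloneqq(1-\xi^2)(1+\beta\xi)$ is non-negative on $[-1,1]$, and $t$ is its only critical point there.
So $t$ is its unique maximum point, and $\pi(t)\ge1$.
Set $\omega_t\coloneqq(0,1,\beta)/\pi(t)$.
Since $\pi\circ f$ vanishes at $0$ and $1$, integration by parts gives
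\[
\int_\Omega\eta_{\omega_t}z\dx x=\int_\Omega\frac{\pi(f(x_1))}{\pi(t)}\dx D_1z\le\TV(z).
\]
Equality holds for $z_t$, and it forces $Dz$ to be concentrated on $\{x_1=s\}$.
For $g\coloneqq Kz_0=(0,1,0)$, we conclude that $S(g,c)=\{(0,z_0)\}$.

Now, choose $\lambda_2\coloneqq t>0$ and $g^\delta\coloneqq Kz_t+t\omega_t$.
Then, $|g^\delta-g|\le\delta\coloneqq3t$ and $\tau=4t$.
As $\eta_{\omega_t}\in\partial\TV(z_t)$, the pair $(0,z_t)$ minimizes $J_{\lambda,g^\delta}$.
Its error is at least
\[
\|z_t-z_0\|_{L^1}=2\bigl(s-\tfrac12\bigr)\bigl(\tfrac32-s\bigr)\ge f^{-1}(\tau/4)-\tfrac12 .
\]
For $f(x)=(2x-1)^n$ with odd $n$, the kernels are polynomials, and \eqref{eq:main} fails for every $\theta>1/n$.
Hence, the exceptional sets in Theorem~\ref{thm:noise} cannot be removed.
If $f$ is merely smooth, we can make it so flat at $1/2$ that $\psi(4f(\frac12+2^{-j}))\le2^{-j}/j$ for all $j\ge2$.
Then, the error is not $O(\psi(\tau))$.
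In both cases, $\lambda$ is proportional to $\delta$, which is an admissible parameter choice in \cite[Thm.~3.4]{NT24}.
\end{example}

\begin{example}[Infinitely many analytic kernels]
Let $(k_j)_{j\in\N}$ be an orthonormal basis of $L^2(\Omega)$ that consists of polynomials, spans all polynomials, and has $k_1=1$.
We consider $Kf\coloneqq(w_j\int_\Omega fk_j\dx x)_j\in\ell^2$ with decreasing weights $w_j>0$ such that $\sum_jw_j^2\|k_j\|_\infty^2<\infty$.
This operator is bounded and injective on $L^1(\Omega)$.
The function $z^*(x)\coloneqq|x|^{-1/2}$ lies in $\BV(\Omega)\cap L^2(\Omega)$, and $S(g,c)=\{(0,z^*)\}$ for $g\coloneqq Kz^*$.

Let $z_n$ minimize $\TV$ among the functions that have the same first $n$ coefficients as $z^*$.
By Proposition~\ref{prop:src}, all such minimizers are bounded, whereas $z^*$ is not.
Hence, $\TV(z_n)=\TV(z^*)-2\varepsilon_n$ with $\varepsilon_n>0$.
By lower semi-continuity, there is $\gamma_n>0$ such that $\TV(z)\le\TV(z^*)-\varepsilon_n$ implies $\|z-z^*\|_{L^1}\ge\gamma_n$.
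None of these quantities depends on the weights.

We choose $t_n\to0$ with $\psi(t_n)\le\gamma_n/n$, and then weights with $w_{n+1}^2\|z_n-z^*\|_{L^2}^2\le2t_n\varepsilon_n$.
For $\lambda_2=t_n$ and the exact data $g$, any minimizer $(0,z)$ satisfies
\[
t_n\TV(z)\le J_{\lambda,g}(0,z_n)\le t_n\varepsilon_n+t_n\TV(z_n)=t_n\bigl(\TV(z^*)-\varepsilon_n\bigr).
\]
Thus, $\|z-z^*\|_{L^1}\ge n\psi(t_n)$, and again the error is not $O(\psi(\tau))$.
\end{example}

\section{Conclusions}\label{sec:conclusions}
For finitely many analytic measurements, we turned the weak stability and convergence theorems of \cite{NT24} into error estimates in norm.
They are of H\"older type for all data and linear for almost all data, with no condition on the template or the solution.
Neither the analyticity nor the finite number of the kernels can simply be dropped.
The estimates concern global minimizers and their distance to the set of minimal solutions.
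Whether this set contains the true image is a separate question, which depends on the template and on the amount of data.
Our proof does not compute the exponent, the constants or the exceptional set.
Effective bounds for them, as well as rates for sharp line integrals, remain open.

\begin{thebibliography}{99}\small
\bibitem{AFM13} E.~Acerbi, N.~Fusco, and M.~Morini. Minimality via second variation for a nonlocal isoperimetric problem. \emph{Comm. Math. Phys.}, 322, 2013.
\bibitem{AFP00} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BN21} G.~Binyamini and D.~Novikov. The Yomdin--Gromov algebraic lemma revisited. \emph{Arnold Math. J.}, 7, 2021. arXiv:2009.02082.
\bibitem{BCD19} C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.}, 29, 2019.
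\bibitem{BC20} K.~Bredies and M.~Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations}, 59, 2020.
\bibitem{BV17} M.~Bruveris and F.-X. Vialard. On completeness of groups of diffeomorphisms. \emph{J. Eur. Math. Soc.}, 19, 2017. arXiv:1403.2089.
\bibitem{BO04} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems}, 20, 2004.
\bibitem{CDPP17} A.~Chambolle, V.~Duval, G.~Peyr\'e, and C.~Poon. Geometric properties of solutions to the total variation denoising problem. \emph{Inverse Problems}, 33, 2017.
\bibitem{CO18} C.~Chen and O.~\"Oktem. Indirect image registration with large diffeomorphic deformations. \emph{SIAM J. Imaging Sci.}, 11, 2018.
\bibitem{CES23} O.~Chodosh, M.~Engelstein, and L.~Spolaor. The Riemannian quantitative isoperimetric inequality. \emph{J. Eur. Math. Soc.}, 25, 2023.
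\bibitem{DP11} A.~Daniilidis and C.~H.~J. Pang. Continuity and differentiability of set-valued maps revisited in the light of tame geometry. \emph{J. Lond. Math. Soc.}, 83, 2011.
\bibitem{DDP24} Y.~De~Castro, V.~Duval, and R.~Petit. Exact recovery of the support of piecewise constant images via total variation regularization. arXiv:2307.03709.
\bibitem{DM96} L.~van~den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.
\bibitem{EM70} D.~G. Ebin and J.~Marsden. Groups of diffeomorphisms and the motion of an incompressible fluid. \emph{Ann. of Math.}, 92, 1970.
\bibitem{GT01} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GCO20} B.~Gris, C.~Chen, and O.~\"Oktem. Image reconstruction through metamorphosis. \emph{Inverse Problems}, 36, 2020.
\bibitem{HW22} M.~Holler and B.~Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757.
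\bibitem{IKT13} H.~Inci, T.~Kappeler, and P.~Topalov. On the regularity of the composition of diffeomorphisms. \emph{Mem. Amer. Math. Soc.}, 226, 2013.
\bibitem{Iof07} A.~D. Ioffe. A Sard theorem for tame set-valued mappings. \emph{J. Math. Anal. Appl.}, 335, 2007.
\bibitem{KS17} C.~Kirisits and O.~Scherzer. Convergence rates for regularization functionals with polyconvex integrands. \emph{Inverse Problems}, 33, 2017.
\bibitem{LNOS20} L.~F. Lang, S.~Neumayer, O.~\"Oktem, and C.-B. Sch\"onlieb. Template-based image reconstruction from sparse tomographic data. \emph{Appl. Math. Optim.}, 82, 2020.
\bibitem{Mag12} F.~Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.
\bibitem{MTY06} M.~I. Miller, A.~Trouv\'e, and L.~Younes. Geodesic shooting for computational anatomy. \emph{J. Math. Imaging Vision}, 24, 2006.
\bibitem{MH22} P.~Miller and T.~Hohage. Convergence rates for oversmoothing Banach space regularization. arXiv:2203.02339.
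\bibitem{MP10} G.~Misio{\l}ek and S.~C. Preston. Fredholm properties of Riemannian exponential maps on diffeomorphism groups. \emph{Invent. Math.}, 179, 2010.
\bibitem{NPS19} S.~Neumayer, J.~Persch, and G.~Steidl. Regularization of inverse problems via time discrete geodesics in image spaces. \emph{Inverse Problems}, 35, 2019.
\bibitem{NT24} S.~Neumayer and A.~Topalovic. Template-based image reconstruction facing different topologies. \emph{J. Sci. Comput.}, 98:57, 2024. Numbering as in arXiv:2108.13777.
\bibitem{Sim83} L.~Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 118, 1983.
\bibitem{Tam81} M.~Tamm. Subanalytic sets in the calculus of variation. \emph{Acta Math.}, 146, 1981.
\bibitem{You10} L.~Younes. \emph{Shapes and Diffeomorphisms}. Springer, 2010.
\end{thebibliography}
\end{document}
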